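# A Short Convergence Proof for Pseudo Mirror Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Pseudo mirror descent estimates a positive function, such as a Poisson intensity, by multiplicative updates along random directions. Its main convergence theorem states that, almost surely, the objective values converge and the alignment between these directions and the gradient has lower limit zero. The original proof and the standard Robbins–Siegmund argument both rescale the objective into a supermartingale. We show that this construction is unnecessary. The hypotheses directly force the steps to be square-summable, and the rest is a Taylor expansion along a single sample path. The only martingale result we use is that a series of martingale differences with summable variances converges.

## 1. Introduction

The intensity of a point process is a positive function, and an algorithm that learns it must preserve positivity. The paper *Learning Poisson Intensities with Pseudo Mirror Descent*, cited below as (PMD), does so with a multiplicative update; see also (Yang et al., 2019). Its main result, Theorem 1, gives almost sure convergence under a growth condition that lets the second moment of the search direction depend on both the objective value and the expected descent.

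This dependence makes the analysis look circular: the objective controls the noise, and the noise controls the objective. Following Poljak & Tsypkin (1973), the proof in (PMD) resolves the circularity with a supermartingale built from infinite products and weighted tail sums. It then sums the recursion again in expectation and extracts two nested subsequences.

The shortest alternative we know is to apply the theorem of Robbins & Siegmund (1971), as current treatments of stochastic gradient descent do (Karandikar & Vidyasagar, 2023; Weissmann, 2026). This moves the construction into the cited theorem. Its standard proof divides by the products, forms a compensated supermartingale, applies Doob's convergence theorem, and undoes the normalization (see Neri & Powell, 2024). For later variants of pseudo mirror descent, Chakraborty et al. (2020) prove almost sure convergence when the directions are stochastic gradients.

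### 1.1. Our Contribution

We prove Theorem 1 of (PMD) by observing that *there is no circularity to resolve*. On the region where the mirror map is assumed strongly convex, the objective and its mirror gradient are bounded. The conditional root mean square $s_k$ of the search direction therefore satisfies

$$s_k^2\le\lambda_k+C+Cs_k,\qquad\text{and hence}\qquad s_k^2\le 2\lambda_k+C',$$

where $\lambda_k$ is the sequence in the growth condition. This controls the noise before any descent inequality is written down.

As a result, we need no supermartingale, products, recursion for the expected objective, or subsequences. We need the descent inequality only for small steps, where it follows from the Taylor expansion of $e^{-t}$. The complete proof is in Appendix A.1. The same estimates also give a corrected form of the rate theorem that (PMD) states without proof.

The individual tools are classical. Summing the noise and then arguing along bounded paths is standard in stochastic approximation (Kushner & Clark, 1978; Tadić & Doucet, 2017). So is bounding a gradient by the optimality gap (see Karandikar & Vidyasagar, 2023). Louzi (2024) also uses step summability and a square-integrable noise martingale, after first bounding the expected objective. Our contribution is the reduction above, which makes the pathwise argument available immediately.

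## 2. Preliminaries

Let $\mathcal H$ be the space of continuous functions on $[0,1]$ with the $\mathcal L_2$ inner product, and let $\mathcal H_+$ consist of its strictly positive elements. Products, exponentials and logarithms are taken pointwise.

We use one textbook result (Williams, 1991, §12.1).

**Kolmogorov's criterion.** *If $(\xi_k)$ is a real martingale difference sequence with $\sum_k\mathbb E\xi_k^2<\infty$, then $\sum_k\xi_k$ converges almost surely.*

## 3. Pseudo Mirror Descent

Starting from $x^{(0)}\in\mathcal H_+$, the algorithm uses deterministic step sizes $\eta_k\ge0$ and random directions $g^{(k)}\in\mathcal H$ to compute

$$x^{(k)}=x^{(k-1)}\exp\{-\eta_{k-1}g^{(k)}\},\qquad k\ge1. \tag{1}$$

This is mirror descent for $\Phi(x)=\langle x,\log x-1\rangle$. We write $\mathcal F^{(k)}=\sigma(x^{(0)},\dots,x^{(k)})$.

### 3.1. Pseudo-gradients

In the mirror variable $z=\nabla\Phi(x)=\log x$, an objective $f$ becomes $f_\Phi(z)=f(e^z)$. Its gradient is

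$$G(x):=\nabla f_\Phi(\nabla\Phi(x))=x\,\nabla f(x).$$

The direction $g^{(k)}$ is a *pseudo-gradient* if its conditional mean exists and

$$a_k:=\big\langle G(x^{(k-1)}),\,\mathbb E[g^{(k)}\mid\mathcal F^{(k-1)}]\big\rangle\ge0 .$$

All directions in (1) are assumed to be pseudo-gradients.

### 3.2. Asymptotic Convergence

**Assumption 1.**

(i) $f^*:=\inf_{\mathcal H_+}f$ is finite.

(ii) $f$ has a Gâteaux gradient $\nabla f(x)\in\mathcal L_2$, and for all $x,y\in\mathcal H_+$,
$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac M2\|y-x\|_2^2 .$$

(iii) The iterates lie in the region $\|x\|_\infty\le\mu^{-1}$, on which $\Phi$ is $\mu$-strongly convex with respect to $\|\cdot\|_1$.

This is Assumption 1 of (PMD), with (i) and (ii) required only on positive functions. In (iii), that paper names the region and leaves it implicit that the iterates belong to it; its proof uses the strong convexity at every step. Section 4.1 shows that the theorem is false if (iii) is read as placing no restriction on the iterates.

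**Theorem 1** (PMD, Theorem 1)**.** *Let Assumption 1 hold, with $\sum_k\eta_k=\infty$ and $\sum_k\eta_k^2<\infty$. Suppose that*

$$\mathbb E\big[\|g^{(k)}\|_\infty^2\mid\mathcal F^{(k-1)}\big]\le\lambda_k+K_1f(x^{(k-1)})+K_2a_k, \tag{2}$$

*where $K_1,K_2>0$ are constants and $\sum_k\eta_k^2\lambda_{k+1}<\infty$. Then, almost surely, $f(x^{(k)})$ converges to a finite limit and $\liminf_{k\to\infty}a_k=0$.*

**Remark 2.** *The argument gives more. Drop (iii), and allow the $\lambda_k$ to be random with $\sum_k\eta_k^2\lambda_{k+1}<\infty$ almost surely. Then both conclusions hold almost surely on the event $\{\sup_k\|x^{(k)}\|_2<\infty\}$.*

Both statements are proved in Appendix A.

### 3.3. Non-asymptotic Convergence Analysis

Theorem 3 of (PMD) asserts explicit rates under the following condition.

**Assumption 2** (Polyak–Łojasiewicz condition)**.** There is $\gamma>0$ such that $\frac12\|\nabla f(x)\|_2^2\ge\gamma(f(x)-f^*)$ at every iterate $x$.

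The bound printed there for decreasing steps is false (Section 4.1), so we prove a corrected statement. It retains the $\mathcal O(1/k)$ rate for the same step sizes. Its constants differ, and its constant-step error term has order $\eta$ in place of the printed $\eta^2$.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $\nabla^2\Phi(x^{(k)})=1/x^{(k)}\le\Lambda$ for all $k$. Suppose there are constants $c_1>0$, $c_2$, $c_3$ such that, for each $k\ge1$ and some $j\in\{k-1,k\}$,*

$$\mathbb Ea_k\ge c_1\mathbb E\|G(x^{(j)})\|_2^2,\qquad \mathbb E\|g^{(k)}\|_\infty^2\le c_2^2+c_3^2\,\mathbb Ea_k<\infty .$$

*Put $\rho=\gamma c_1\Lambda^{-2}$ and $\delta_k=\mathbb E[f(x^{(k)})-f^*]$. Let $L$ be the constant in (7), which depends only on $f$, $M$ and $\mu$.*

- *Constant step size: if $\eta_k\equiv\eta>0$ and $4Lc_3^2\eta\le1$, then*
$$\delta_k\le(1+\rho\eta)^{-k}\delta_0+2Lc_2^2\,\eta\,(1+\rho\eta)/\rho .$$
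- *Decreasing step size: if $\eta_k=(2k+1)/[\rho(k+1)^2]$ for all large $k$, then $\delta_k=\mathcal O(1/k)$.*

The proof is in Appendix B.

## 4. Examples

### 4.1. Counterexamples

**Theorem 1 needs a restriction on the iterates.** The objective $f(x)=1-\cos(\pi\int_0^1x)$ satisfies (i) and (ii) with $M=\pi^2$. Take

$$x^{(0)}\equiv1,\qquad \eta_k=\frac1{k+1},\qquad g^{(k)}\equiv-k\log(1+1/k).$$

Then $x^{(k)}\equiv k+1$ is always a critical point, so $a_k=0$. Condition (2) holds with $\lambda_k=1$. Yet $f(x^{(k)})$ alternates between $2$ and $0$.

**The descent inequality must be rederived.** The proof in (PMD) asserts that $f_\Phi$ is $M\mu^{-1}$-smooth, but omits the factor $e^z$ in $\nabla f_\Phi(z)=e^z\nabla f(e^z)$. Take $f(x)=\frac12\|x\|_2^2$ and $M=\mu=1$. On constant functions $z\le 0$ we have $f_\Phi(z)=e^{2z}/2$, whose second derivative exceeds $1$ near $z=0$. Inequality (7) replaces this step.

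**The printed rate bound fails.** Take $f(x)=\frac12\|x-1\|_2^2$, $x^{(0)}\equiv\frac12$ and $g^{(k)}=G(x^{(k-1)})$. For $0<\eta\le1$ and $0<x<1$,

$$x<xe^{\eta x(1-x)}<xe^{1-x}<1.$$

With steps in $(0,1]$, the iterates thus increase within $[\frac12,1)$, and $|G|=x(1-x)$ decreases along them. The hypotheses hold for either choice of $j$, with $M=\mu=\gamma=c_1=c_3=1$, $\Lambda=2$ and $c_2=0$. The decreasing steps prescribed in (PMD) do lie in $(0,1]$. The bound stated there is proportional to $c_2^2$ and so vanishes, whereas $\delta_k>0$ for every $k$.

### 4.2. The Poisson Objective

For a positive continuous intensity $x^*$, the objective $f(x)=\int_0^1(x-x^*\log x)$ is minimized at $x^*$ but violates (ii) near zero. Our argument still applies under (iii) and the step-size conditions of Theorem 1. Consider the pseudo-gradient of (PMD),

$$g(t)=\int_0^1K(t,\tau)x(\tau)\,\mathrm d\tau-\sum_{i=1}^NK(\tau_i,t),$$

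with a continuous positive definite kernel $K$ and a fresh Poisson sample $\tau_1,\dots,\tau_N$ at each step.

Since $G(x)=x-x^*$, inequality (4) holds with $D=\mu^{-1}+\|x^*\|_1$. The bound $\|g\|_\infty\le\|K\|_\infty(\mu^{-1}+N)$ gives (6). Finally,

$$f(xe^{-u})-f(x)+\langle G(x),u\rangle=\int_0^1x\,(e^{-u}-1+u)$$

gives (7) with $L=\mu^{-1}$. The rest of Appendix A.1 uses only these three estimates and $f\ge f^*$, so both conclusions of Theorem 1 hold.

## 5. Conclusion

Under the hypotheses of the convergence theorem for pseudo mirror descent, the growth condition reduces to a deterministic second-moment bound. The theorem then follows from one convergent noise series and one monotone sequence. The reduction uses boundedness of the iterates, which cannot simply be dropped for multiplicative updates. It does not replace the Poljak–Tsypkin argument for additive updates with unbounded iterates.

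## References

(PMD) *Learning Poisson Intensities with Pseudo Mirror Descent*. Manuscript.

Chakraborty, A., Rajawat, K., and Koppel, A. Sparse representations of positive functions via first and second-order pseudo-mirror descent. arXiv:2011.07142, 2020.

Karandikar, R. L. and Vidyasagar, M. Convergence rates for stochastic approximation: Biased noise with unbounded variance, and applications. arXiv:2312.02828, 2023.

Karimi, H., Nutini, J., and Schmidt, M. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. In *ECML PKDD*, pp. 795–811, 2016.

Kushner, H. J. and Clark, D. S. *Stochastic Approximation Methods for Constrained and Unconstrained Systems*. Springer, 1978.

Louzi, A. Stochastic gradient descent revisited. arXiv:2412.06070, 2024.

Neri, M. and Powell, T. A quantitative Robbins–Siegmund theorem. arXiv:2410.15986, 2024.

Poljak, B. T. and Tsypkin, Y. Z. Pseudogradient adaptation and training algorithms. *Automation and Remote Control*, 34:45–67, 1973.

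Robbins, H. and Siegmund, D. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, pp. 233–257. Academic Press, 1971.

Tadić, V. B. and Doucet, A. Asymptotic bias of stochastic gradient search. arXiv:1709.00291, 2017.

Weissmann, S. Introduction to stochastic gradient methods. arXiv:2606.03953, 2026.

Williams, D. *Probability with Martingales*. Cambridge University Press, 1991.

Yang, Y., Wang, H., Kiyavash, N., and He, N. Learning positive functions with pseudo mirror descent. In *Advances in Neural Information Processing Systems 32*, 2019.

# Appendix

## A. Proof of Theorem 1 and Remark 2

### A.1. Proving Theorem 1

Put $R=\mu^{-1}$ and $u_k=\eta_{k-1}g^{(k)}$. All iterates lie in $B=\{x\in\mathcal H_+:\|x\|_2\le R\}$.

**Step 1: the steps are square-summable.** Assumption 1(ii), applied at the constant function $1$, shows that $f$ has a finite upper bound $\bar f$ on $B$. For $x\in B$ and $v\in\mathcal H$ with $v>-1$, it also gives

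$$f^*\le f(x+xv)\le f(x)+\langle G(x),v\rangle+\tfrac12MR^2\|v\|_\infty^2. \tag{3}$$

Apply (3) to $\pm v$ with $\|v\|_\infty=\frac12$, and rescale. With $D=2(\bar f-f^*)+MR^2/4$, we obtain

$$|\langle G(x),v\rangle|\le D\|v\|_\infty\qquad(x\in B,\ v\in\mathcal H). \tag{4}$$

Let $s_k^2$ be the left-hand side of (2), which is finite by (2). By (4) and the conditional Cauchy–Schwarz inequality, $K_2a_k\le K_2Ds_k\le\frac12K_2^2D^2+\frac12s_k^2$. Substituting this into (2) yields

$$s_k^2\le2\lambda_k+2K_1\bar f+K_2^2D^2. \tag{5}$$

Multiplying by $\eta_{k-1}^2$, taking expectations and summing, we get

$$\sum_k\mathbb E\|u_k\|_\infty^2<\infty. \tag{6}$$

**Step 2: the noise series converges.** The step $u_k=\log(x^{(k-1)}/x^{(k)})$ is $\mathcal F^{(k)}$-measurable. Hence

$$\xi_k=\langle G(x^{(k-1)}),u_k\rangle-\eta_{k-1}a_k$$

is a martingale difference sequence, and $\mathbb E\xi_k^2\le D^2\,\mathbb E\|u_k\|_\infty^2$ by (4). By (6) and Kolmogorov's criterion, both $\sum_k\|u_k\|_\infty^2$ and $\sum_k\xi_k$ converge almost surely. Fix a sample path on which they do.

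**Step 3: descent along the path.** For $|t|\le1$ we have $|e^{-t}-1+t|\le t^2$ and $|e^{-t}-1|\le2|t|$. Take $v=e^{-u}-1$ in (3), and bound $\langle G(x),v+u\rangle$ by (4). With $L=D+2MR^2$, this gives

$$f(xe^{-u})\le f(x)-\langle G(x),u\rangle+L\|u\|_\infty^2\qquad(x\in B,\ \|u\|_\infty\le1). \tag{7}$$

Since $\|u_k\|_\infty\to0$, inequality (7) shows that the sequence

$$f(x^{(n)})+\sum_{k=1}^n\eta_{k-1}a_k+\sum_{k=1}^n\big(\xi_k-L\|u_k\|_\infty^2\big)$$

is eventually nonincreasing. Its first term is at least $f^*$, its second is nonnegative and nondecreasing, and its third converges. The sequence is therefore bounded below and converges. Its second term is then bounded above, so it converges, and hence so does $f(x^{(n)})$.

Finally, $\sum_k\eta_{k-1}a_k<\infty$, $a_k\ge0$ and $\sum_k\eta_k=\infty$ together force $\liminf_k a_k=0$. ∎

### A.2. Proving Remark 2

On a path with $\sup_k\|x^{(k)}\|_2<\infty$, inequality (5) holds with path-dependent constants. Thus $\sum_k\eta_{k-1}^2s_k^2<\infty$ on almost every such path.

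For a positive integer $R$, let $I_k$ be the indicator of the $\mathcal F^{(k-1)}$-measurable event

$$\Big\{\|x^{(k-1)}\|_2\le R,\ \ \sum_{j\le k}\eta_{j-1}^2s_j^2\le R\Big\}.$$

Then $\sum_k\mathbb E\|I_ku_k\|_\infty^2=\mathbb E\sum_kI_k\eta_{k-1}^2s_k^2\le R$, so Step 2 applies to $I_ku_k$ and $I_k\xi_k$. Step 3 then gives both conclusions almost surely on the event that every $I_k$ equals $1$. Almost every bounded path belongs to this event for some integer $R$. ∎

## B. Proving Theorem 3

We follow the standard argument of Karimi et al. (2016). If $x$ and $xe^{-u}$ lie in $B$ and $\|u\|_\infty>1$, then (4) gives

$$f(xe^{-u})-f(x)+\langle G(x),u\rangle\le\bar f-f^*+D\|u\|_\infty\le2L\|u\|_\infty^2 .$$

Thus (7), with $2L$ in place of $L$, holds at every step of the algorithm. Taking expectations, we find that whenever $4Lc_3^2\eta_k\le1$,

$$\delta_{k+1}\le\delta_k-\tfrac12\eta_k\,\mathbb Ea_{k+1}+2Lc_2^2\eta_k^2 .$$

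At every iterate, $\|G(x)\|_2^2\ge\Lambda^{-2}\|\nabla f(x)\|_2^2\ge2\gamma\Lambda^{-2}(f(x)-f^*)$. Hence $\mathbb Ea_{k+1}\ge2\rho\min\{\delta_k,\delta_{k+1}\}$. Since $1-t\le(1+t)^{-1}\le 1$ for $t\ge0$, either value of the minimum yields

$$\delta_{k+1}\le\frac{\delta_k}{1+\rho\eta_k}+2Lc_2^2\eta_k^2. \tag{8}$$

For constant steps, iterating (8) and summing the geometric series gives the stated bound.

For decreasing steps, both (8) and $2/(k+2)\le\rho\eta_k\le2/(k+1)$ hold for all large $k$. Multiplying (8) by $(k+3)(k+4)$ gives

$$(k+3)(k+4)\,\delta_{k+1}\le(k+2)(k+3)\,\delta_k+\mathcal O(1).$$

Every $\delta_k$ is at most $\bar f-f^*$, so summing from a fixed large index shows that $\delta_k=\mathcal O(1/k)$. ∎
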